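# A short proof of convergent value iteration for incentive problems

Claude

*Autonomous unpublished manuscript*

**Abstract**

Messner, Pavoni and Sleet (2011) show that value iteration on utility promises converges to the true value function. The iteration must start from an upper semicontinuous upper bound that the Bellman operator maps downward and that meets level boundedness and coercivity conditions. We give a short proof under their stated hypotheses and three that their argument uses tacitly: closed constraints, positive transition probabilities and admissibility of all plans with finite payoffs. One application of the Bolzano–Weierstrass theorem shows that the upper limit of the iterates is self-generating. No regularity of the iterates is needed. Under concavity assumptions, we also recover convergence of the dual iteration.

## 1 Introduction

Dynamic contracting models are commonly solved by treating promised utility as a state and iterating on a Bellman operator. Some promises cannot be delivered, so value functions take the value $-\infty$ and contraction arguments are often unavailable. Messner, Pavoni and Sleet (2011), henceforth MPS, address this in their Theorems 8 to 10. They consider problems with finitely many shocks and a social payoff that is upper semicontinuous and bounded above. Iteration starts from an upper semicontinuous bound $S_0$ on the true value function $S$, which the Bellman operator maps downward. Under level boundedness, the iterates $S_n$ decrease to a fixed point. Under an additional coercivity condition, the fixed point is $S$ and $-S_n$ epiconverges to $-S$. Under concavity as well, the conjugate iteration on utility weights epiconverges.

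Their proof of primal convergence has five steps.

1. An induction, based on a parametric minimization theorem, shows that every iterate is upper semicontinuous and that the one period problems have maximizers.
2. A compactness argument and an iterated limit show that the pointwise limit is a fixed point.
3. A theorem on monotone sequences gives epiconvergence.
4. The parametric minimization theorem is applied again to obtain maximizers at the limit.
5. These maximizers are strung together into a feasible plan.

We replace the first four steps with the extraction of a single convergent subsequence. Instead of the pointwise limit, we study the upper limit taken jointly in the iteration count and the promise:
$$\overline S(w)=\limsup_{n\to\infty,\;y\to w}S_n(y).$$
Semicontinuity of the iterates is normally needed because continuation promises move as $n$ grows. The definition of $\overline S$ already allows them to move. A cluster point of nearly optimal choices therefore supports the value $\overline S(w)$, with $\overline S$ itself as the continuation value. Step 5, which we retain, then gives $\overline S\le S$. Since $S\le S_n$, pointwise convergence and epiconvergence follow together.

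Section 2 discusses earlier work and Section 3 sets out the model. Section 4 proves primal convergence, Section 5 treats the dual iteration and Section 6 allows for approximation errors. Appendix A contains the two remaining proofs. Appendix B matches our assumptions to those of MPS, including the ones they leave tacit.

## 2 Literature

The convergence results in Theorems 1 and 2 below are due to MPS, and our contribution is the proof. A later version of their paper appeared as Messner et al (2012). Our numbering and comparisons refer to the 2011 working paper only.

Self-generation originates with Abreu et al (1990), who also show that iteration on compact payoff sets converges to the equilibrium payoff set of a repeated game. Our Lemma 2 is their construction, adapted to unbounded promises as in the proof of MPS's Theorem 9. Gan and Mandal (2026) prove convergence of set iteration for finite constrained Markov decision problems. They too pass through compactness of the iterates and a fixed point property of the limit.

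In general dynamic programming, Schäl (1975) and Bertsekas (1977) derive convergence of value iteration from compactness conditions on the successive one period problems. Kamihigashi and Yao (2015) need no topology, but treat deterministic problems and iterate from below the value function. Keehan and Royset (2025) study epiconvergence of real-valued solutions to approximate Bellman equations under equi-semicontinuity assumptions.

The joint upper limit is borrowed from the theory of viscosity solutions. It is the half-relaxed limit of Barles and Perthame (1987), which Barles and Souganidis (1991) use to prove convergence of monotone numerical schemes. In our argument, self-generation plays the part of their subsolution property and Lemma 2 that of their comparison principle. The subsequence argument in Lemma 1 and the treatment of decreasing sequences in Theorem 2 are familiar from the theory of epiconvergence; see Rockafellar and Wets (1998), Chapter 7.

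## 3 An infinite horizon framework

We use the model of MPS, Sections 6 and 7, in condensed notation.

### 3.1 Shocks, plans and payoffs

There are $I$ agents. Shocks $k_t\in\mathbb K=\{1,\dots,K\}$ follow a Markov chain with transition matrix $\pi$, and $E_j$ denotes expectation given $k_0=j$. In state $k$, an action $a_k\in A_k\subseteq\mathbb R^L$ yields a social payoff $f(k,a_k)\in\mathbb R$ and private payoffs $r(k,a_k)\in\mathbb R^I$. These are discounted by $\beta_P\in(0,1)$ and $\beta_A\in(0,1)$ respectively.

A *plan* $\alpha$ assigns an action $a_t(k^t)\in A_{k_t}$ to each history $k^t=(k_1,\dots,k_t)$. We write $\alpha=(a,\{\alpha'_k\})$, where $a=\{a_k\}$ lists the first period actions and $\alpha'_k$ is the continuation after shock $k$. Lifetime payoffs are
$$F_j(\alpha)=\sum_{t\ge1}\beta_P^{t-1}E_jf(k_t,a_t),\qquad R_j(\alpha)=\sum_{t\ge1}\beta_A^{t-1}E_jr(k_t,a_t).$$
Let $\Omega$ be the set of all plans such that, after each history $k^t$ with $t\geq 1$, the series $F_{k_t}$ and $R_{k_t}$ of the continuation plan have finite sums. For $\alpha\in\Omega$, all continuations lie in $\Omega$ and each $F_j(\alpha)$ and $R_j(\alpha)$ is finite.

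### 3.2 Promises and constraints

Agents in a set $\mathbb I_1$ are promised utility before the current shock is drawn. The rest, $\mathbb I_2$, receive one promise for each shock. Promises thus lie in $\mathbb R^N$, where $N=|\mathbb I_1|+K|\mathbb I_2|$.

Two linear maps let us treat the groups together. Given shock-contingent utilities $v=\{v_k\}$ with $v_k\in\mathbb R^I$, the promise $\Lambda_jv$ has coordinates $\sum_k\pi_{j,k}v^i_k$ for $i\in\mathbb I_1$ and $v^i_k$ for $(i,k)\in\mathbb I_2\times\mathbb K$. Given a promise $w$, the ex ante utility $e_j(w)\in\mathbb R^I$ has coordinates $w^i$ for $i\in\mathbb I_1$ and $\sum_k\pi_{j,k}w^i_k$ for $i\in\mathbb I_2$. Hence
$$e_j(\Lambda_jv)=\sum_k\pi_{j,k}v_k.\tag{1}$$
A plan $\alpha\in\Omega$ delivers the promise
$$p_j(\alpha)=\Lambda_j\{r(k,a_k)+\beta_AR_k(\alpha'_k)\}_k,\tag{2}$$
and (1) gives $e_j(p_j(\alpha))=R_j(\alpha)$.

A *current choice* $x=(a,\{w'_k\})\in X:=\prod_kA_k\times\mathbb R^{KN}$ consists of actions and continuation promises. The promise-keeping and incentive functions are
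$$P_j(x)=\Lambda_j\{r(k,a_k)+\beta_Ae_k(w'_k)\}_k,\qquad G(x)=g(a)+\beta_A\sum_kQ_kw'_k,\tag{3}$$
where $g$ is $\mathbb R^M$-valued and each $Q_k$ is an $M\times N$ matrix. A plan $\alpha\in\Omega$ induces the current choice $\chi(\alpha)=(a,\{p_k(\alpha'_k)\})$, and $P_j(\chi(\alpha))=p_j(\alpha)$. The plan is *incentive-feasible* if $G(\chi(\cdot))\ge0$ holds for it and for all its continuations. Let $\Omega_1\subseteq\Omega$ denote the set of such plans. The true value function is
$$S_j(w)=\sup\{F_j(\alpha):\alpha\in\Omega_1,\ p_j(\alpha)=w\},\qquad\sup\emptyset=-\infty.\tag{4}$$

### 3.3 The Bellman operator

Let $\Psi_j(w)=\{x\in X:P_j(x)=w,\ G(x)\ge0\}$. Set $u_j(w,x)=\sum_k\pi_{j,k}f(k,a_k)$ if $x\in\Psi_j(w)$, and $u_j(w,x)=-\infty$ at all other points of $\mathbb R^N\times\mathbb R^{KL+KN}$. For $W=\{W_k\}$ with $W_k:\mathbb R^N\to[-\infty,\infty)$, define
$$U_j(W)(w,x)=u_j(w,x)+\beta_P\sum_k\pi_{j,k}W_k(w'_k),\qquad (TW)_j(w)=\sup_xU_j(W)(w,x).$$
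The operator $T$, which MPS call $T^S$, is monotone in the pointwise order.

**Assumption 1.** *Each $\pi_{j,k}$ is positive, each $f(k,\cdot)$ is bounded above and each $u_j$ is upper semicontinuous.*

The last requirement holds if each $f(k,\cdot)$ is upper semicontinuous and each $\Psi_j$ has a closed graph.

## 4 Dynamic programming

### 4.1 Bounding functions

Iteration starts from functions $S_{0,k}:\mathbb R^N\to[-\infty,\infty)$, $k\in\mathbb K$.

**Assumption 2.** *(Level boundedness) Each $S_{0,k}$ is upper semicontinuous and somewhere finite, and $S\le S_0$. For every $j$, $w$ and $c\in\mathbb R$, the sets $\{x:U_j(S_0)(y,x)\ge c\}$ are uniformly bounded for $y$ in some neighborhood of $w$.*

**Assumption 3.** *(Coercivity) For every $j$ and every process $w_{t+1}:\mathbb K^t\to\mathbb R^N$, if the sequence $\beta_P^tE_jS_{0,k_t}(w_{t+1})$ is bounded below, then $\beta_A^tE_j\|w_{t+1}\|\to0$.*

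We need only the easy half of the Bellman equation. If $\alpha\in\Omega_1$ and $p_j(\alpha)=w$, then $\chi(\alpha)\in\Psi_j(w)$ and each $\alpha'_k\in\Omega_1$. Thus
$$F_j(\alpha)=\sum_k\pi_{j,k}\,[f(k,a_k)+\beta_PF_k(\alpha'_k)]\le U_j(S)(w,\chi(\alpha)),$$
and so
$$S\le TS.\tag{5}$$

### 4.2 Upper limits and self-generation

**Definition 1.** The *upper limit* of a sequence $\{W_n\}$ is
$$\overline W_j(w)=\inf_{m\ge1}\ \sup\{W_{n,j}(y):n\ge m,\ \|y-w\|<1/m\}.$$

Equivalently, $\overline W_j(w)$ is the largest limit of values $W_{n_v,j}(y_v)$ with $n_v\to\infty$ and $y_v\to w$. Shifting the index $n$ does not change it. If every $W_n\le S_0$, then $\overline W\le S_0$, because $S_0$ is upper semicontinuous.

Recall that $h_n$ *epiconverges* to $h$ if, at each $y$, every sequence $y_n\to y$ has $\liminf h_n(y_n)\ge h(y)$ and some sequence $y_n\to y$ has $\limsup h_n(y_n)\le h(y)$. For families indexed by $\mathbb K$, this is required of each component. Using constant sequences for the second requirement, we obtain:
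$$\text{if } W_n\to W\text{ pointwise and }\overline W\le W,\text{ then }-W_n\text{ epiconverges to }-W.\tag{6}$$

**Definition 2.** $W$ is *self-generating* if, whenever $W_j(w)>-\infty$, there is an $x$ with $W_j(w)\le U_j(W)(w,x)$.

**Lemma 1.** *Let Assumptions 1 and 2 hold and let $W_n\le S_0$ for all $n$. Denote the upper limits of $\{W_n\}$ and $\{TW_n\}$ by $\overline W$ and $H$. If $H_j(w)>-\infty$, there is an $x$ with $H_j(w)\le U_j(\overline W)(w,x)$.*

*Proof.* Choose $n_v\to\infty$, $y_v\to w$ and $x_v$ such that $U_j(W_{n_v})(y_v,x_v)\to H_j(w)$. Since $W_{n_v}\le S_0$, the numbers $U_j(S_0)(y_v,x_v)$ are eventually bounded below. By Assumption 2, $\{x_v\}$ is bounded, so we may pass to a subsequence with $x_v\to x=(a,\{w'_k\})$. Assumption 1 and Definition 1 give
$$\limsup_v u_j(y_v,x_v)\le u_j(w,x),\qquad\limsup_vW_{n_v,k}(w'_{v,k})\le\overline W_k(w'_k),\quad k\in\mathbb K.$$
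No right side equals $+\infty$. Adding these inequalities with weights $1$ and $\beta_P\pi_{j,k}$ proves the claim. □

**Lemma 2.** *Let Assumptions 1 to 3 hold and let $W\le S_0$ be self-generating. If $W_j(w)>-\infty$, some $\alpha\in\Omega_1$ has $p_j(\alpha)=w$ and $F_j(\alpha)\ge W_j(w)$. In particular, $W\le S$.*

*Proof.* See Appendix A. □

### 4.3 Convergence

The following result contains Theorems 8 and 9 of MPS.

**Theorem 1.** *Let Assumptions 1 and 2 hold, suppose that $TS_0\le S_0$ and set $S_{n+1}=TS_n$.*

1. *The iterates decrease pointwise to a function $S_\infty\ge S$ with $S_\infty=TS_\infty$, and $-S_n$ epiconverges to $-S_\infty$.*
2. *If Assumption 3 also holds, then $S_\infty=S$, and the supremum in (4) is attained whenever it is finite.*

*Proof.* Monotonicity of $T$ and (5) give $S\le S_{n+1}\le S_n\le S_0$. The pointwise limit $S_\infty$ and the upper limit $\overline S$ of the iterates therefore satisfy
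$$S\le S_\infty\le\overline S\le S_0.$$
The sequences $\{S_n\}$ and $\{TS_n\}$ have the same upper limit, so $\overline S$ is self-generating by Lemma 1. Applying Lemma 2 to $\overline S$ proves part 2.

For part 1, self-generation gives $\overline S\le T\overline S$. Together with $\overline S\le S_0$ and monotonicity, this yields $\overline S\le S_n$ for all $n$. Hence $\overline S=S_\infty$, and (6) gives epiconvergence. Finally, $S_\infty\le TS_\infty\le\inf_nTS_n=S_\infty$. □

## 5 Conjugate value iteration

Weights $\zeta\in\mathbb R^N$ are paired with promises through the inner product
$$\langle\zeta,w\rangle_j=\sum_{i\in\mathbb I_1}\zeta^iw^i+\sum_{i\in\mathbb I_2}\sum_k\pi_{j,k}\zeta^i_kw^i_k.$$
The conjugate of $W$ is $\mathcal C[W]_j(\zeta)=\sup_w\{\langle\zeta,w\rangle_j-W_j(w)\}$. The true value function on weights is
$$V_j(\zeta)=\sup_{\alpha\in\Omega_1}\{F_j(\alpha)+\langle\zeta,p_j(\alpha)\rangle_j\}=\mathcal C[-S]_j(\zeta),$$
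where the second equality comes from grouping plans by the promise they deliver. The Bellman operator on weights (MPS, eq. (49)) takes the form
$$(T^VW)_j(\zeta)=\sup_{x\in X}\ \inf_{\eta\in\mathbb R^M_+,\,z\in\mathbb R^{KN}}\Big\{\langle\zeta,P_j(x)\rangle_j+\eta\cdot G(x)+\sum_k\pi_{j,k}\big[f(k,a_k)+\beta_P\big(W_k(z_k)-\langle z_k,w'_k\rangle_k\big)\big]\Big\}.\tag{7}$$

Call a function *proper* if it is nowhere $-\infty$ and somewhere finite. Let $\mathbb W$ be the set of families $W$ whose components are proper, convex and lower semicontinuous. The next condition is Assumption 7 of MPS.

**Assumption 4.** *(Concave-likeness) Let $-W\in\mathbb W$. For all $j$, $(w^0,x^0)$, $(w^1,x^1)$ and $\lambda\in(0,1)$, there is an $x$ with*
$$U_j(W)(\lambda w^0+(1-\lambda)w^1,x)\ge\lambda U_j(W)(w^0,x^0)+(1-\lambda)U_j(W)(w^1,x^1).$$

We now recover their Theorem 10 and its dual consequence.

**Theorem 2.** *Let Assumptions 1 to 4 hold. Suppose that $\Omega_1\ne\emptyset$, $TS_0\le S_0$ and each $S_{0,k}$ is concave. Then $-S$ and every $-S_n$ belong to $\mathbb W$. The sequence defined by $V_0=\mathcal C[-S_0]$ and $V_{n+1}=T^VV_n$ satisfies $V_n=\mathcal C[-S_n]\in\mathbb W$ and epiconverges to $V$.*

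*Proof.* See Appendix A. □

Any operator that agrees with $T^V$ on $\mathbb W$ generates the same sequence. This covers MPS's operator $T^{V,D}$ when there is no duality gap.

MPS obtain dual convergence from Wijsman's theorem on the epi-continuity of conjugation. We need only the biconjugate theorem, on which they also rely (Rockafellar (1970), Theorem 12.2): *if $h$ is proper and convex on a Euclidean space, then its conjugate is proper, convex and lower semicontinuous, and its biconjugate at $z$ equals $\sup_{\delta>0}\inf_{\|y-z\|<\delta}h(y)$.*

## 6 Approximation

Lemma 1 does not require the sequence to be monotone or its members to be semicontinuous. It therefore applies to inexact iteration as well.

**Proposition 1.** *Let Assumptions 1 to 3 hold. Suppose that $S\le W_n\le S_0$ and $W_{n+1}\le TW_n+\varepsilon_n$ for real numbers $\varepsilon_n\to0$. Then $W_n\to S$ pointwise and $-W_n$ epiconverges to $-S$.*

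*Proof.* In the notation of Lemma 1, $\overline W\le H$, so $\overline W$ is self-generating. Lemma 2 gives $\limsup_nW_n\le\overline W\le S\le\liminf_nW_n$. Now apply (6). □

By (5), the truncated iteration $W_0=S_0$, $W_{n+1}=\min\{S_0,TW_n\}$ meets these conditions. Under Assumptions 1 to 3, it converges to $S$ even if $TS_0\le S_0$ fails.

## 7 Conclusion

Convergence of value iteration in the MPS model rests on two facts. Level boundedness makes the upper limit of the iterates self-generating. Coercivity ensures that a self-generating function below $S_0$ is also below the true value function. Semicontinuity of the iterates and the fixed point property of their limit follow from the same subsequence argument, but neither is needed to identify the limit.

## Appendix A: Proofs

**Proof of Lemma 2.** We first check that $S_0$ is bounded above. By upper semicontinuity, it is bounded above on balls. If some $S_{0,l}$ were unbounded above, there would thus be points $y_t$ with $\|y_t\|\ge\beta_A^{-t}$ and $S_{0,l}(y_t)\ge0$. Let $w_{t+1}=y_t$ when $k_t=l$, and otherwise let $w_{t+1}$ be a fixed promise at which $S_{0,k_t}$ is finite. Then $\beta_P^tE_jS_{0,k_t}(w_{t+1})$ is bounded below, while $\beta_A^tE_j\|w_{t+1}\|\ge\min_k\pi_{k,l}>0$. This contradicts Assumption 3.

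Let $D=\{(j,w):W_j(w)>-\infty\}$. For each $(j,w)\in D$, fix a choice $x=(a,\{w'_k\})$ as in Definition 2. Then $x\in\Psi_j(w)$ and, since $\pi_{j,k}>0$, each $(k,w'_k)\in D$. Following these choices from $(j,w)$ generates promises $\{w_{t+1}\}$ and a plan $\alpha=\alpha(j,w)$ with $\alpha'_k=\alpha(k,w'_k)$.

Iterating the inequality in Definition 2 and using $W\le S_0$ gives
$$W_j(w)\le\sum_{s=1}^t\beta_P^{s-1}E_jf(k_s,a_s)+\beta_P^tE_jS_{0,k_t}(w_{t+1}).\tag{8}$$
Applying (1) to $w=P_j(x)$ and iterating gives
$$e_j(w)=\sum_{s=1}^t\beta_A^{s-1}E_jr(k_s,a_s)+\beta_A^tE_je_{k_t}(w_{t+1}).\tag{9}$$
Because $f$ is bounded above, the sums in (8) are bounded above and converge in $[-\infty,\infty)$. Because $S_0$ is bounded above, their limit $F_j(\alpha)$ is at least $W_j(w)$, and hence finite. Also, (8) shows that its own last term is bounded below. By Assumption 3, the last term of (9) vanishes as $t\to\infty$, so $R_j(\alpha)=e_j(w)$.

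These conclusions hold at every point of $D$, and thus for every continuation of $\alpha$. So $\alpha\in\Omega$ and $R_k(\alpha'_k)=e_k(w'_k)$. Comparing (2) with (3) gives $p_j(\alpha)=P_j(x)=w$. The same identity at $(k,w'_k)$ reads $p_k(\alpha'_k)=w'_k$. Hence $\chi(\alpha)=x$ and $G(\chi(\alpha))\ge0$. This too holds for every continuation, so $\alpha\in\Omega_1$. □

**Proof of Theorem 2.** *Primal functions.* Since $\Omega_1\neq\emptyset$ and $S\le S_n\le S_0$, the components of $-S$ and $-S_n$ are proper. We have $-S_0\in\mathbb W$ by hypothesis. Suppose that $-S_n\in\mathbb W$. Taking suprema over $x^0$ and $x^1$ in Assumption 4 shows that $S_{n+1}$ is concave. Lemma 1, applied to the constant sequence $S_n,S_n,\dots$, gives
$$\limsup_{y\to w}S_{n+1,j}(y)\le(TS_n)_j(w)=S_{n+1,j}(w).$$
Thus $-S_{n+1}\in\mathbb W$. By Theorem 1, $-S=\sup_n(-S_n)$, so $-S\in\mathbb W$ as well.

*Dual iterates.* Suppose that $V_n=\mathcal C[-S_n]$ and put $W=V_n$ in (7). The infimum over $\eta$ imposes $G(x)\ge0$. By the biconjugate theorem, the infimum of $V_{n,k}(z_k)-\langle z_k,w'_k\rangle_k$ over $z_k$ is $S_{n,k}(w'_k)$. Therefore
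$$V_{n+1,j}(\zeta)=\sup_{w,x}\{\langle\zeta,w\rangle_j+U_j(S_n)(w,x)\}=\mathcal C[-S_{n+1}]_j(\zeta).$$
By induction, $V_n=\mathcal C[-S_n]\in\mathbb W$ for all $n$.

*Dual convergence.* The $V_n$ decrease to a convex function $V_\infty$, which is proper because $V\le V_\infty\le V_0$. Interchanging suprema gives
$$\mathcal C[V_\infty]=\sup_n\mathcal C[V_n]=\sup_n(-S_n)=-S.$$
So $V$ is the biconjugate of $V_\infty$.

Fix $j$ and $\zeta$. Since $V_n\ge V$ and $V$ is lower semicontinuous, $\liminf V_{n,j}(\zeta_n)\ge V_j(\zeta)$ whenever $\zeta_n\to\zeta$. The second requirement of epiconvergence is trivial if $V_j(\zeta)=\infty$. Otherwise, the biconjugate theorem supplies $y_m\to\zeta$ with $V_{\infty,j}(y_m)<V_j(\zeta)+1/m$. Choose $n_1<n_2<\cdots$ with $V_{n_m,j}(y_m)<V_j(\zeta)+1/m$, and set $\zeta_n=y_m$ for $n_m\le n<n_{m+1}$. Then $\zeta_n\to\zeta$ and, as the $V_n$ decrease, $\limsup V_{n,j}(\zeta_n)\le V_j(\zeta)$. □

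## Appendix B: Assumptions

This appendix compares our hypotheses with those of MPS. The proofs above do not depend on it.

**Stated hypotheses.** Assumption 2 and $TS_0\le S_0$ are the conditions that their Theorem 8 places on $S_0$. As in their proofs, we take $U_j(W)$ to be $-\infty$ off the graph of $\Psi_j$, and epiconvergence to refer to the negatives of the primal functions.

Their Theorem 9 adds that $-S_0$ is *coercive in expectation*: if $\beta_A^tE_j\|w_{t+1}\|$ has a nonzero limit, finite or not, then $\beta_P^tE_jS_{0,k_t}(w_{t+1})\to-\infty$. This implies Assumption 3. Indeed, if the first sequence does not tend to zero, it tends to some $\ell\in(0,\infty]$ along a subsequence of dates. Redefine the promises at all other dates so that the whole sequence tends to $\ell$. Their condition then forces the second sequence to $-\infty$ along the unchanged dates.

**Tacit hypotheses.** We make explicit four conditions that the statements in MPS omit but their arguments require.

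- The proof of their Theorem 8 invokes closedness of the constraint graph. With their Assumption 6, this gives the conditions on $f$ and $u_j$ in our Assumption 1.
- The proof of their Theorem 9 treats the plan it constructs as a member of $\Omega$. We therefore admit all plans with finite payoffs.
- The same proof infers that every continuation value is finite from the finiteness of their average. This uses $\pi_{j,k}>0$, as does the division in their eq. (66).
- Concavity of $S_0$ is the case $n=0$ of the conclusion of their Theorem 10, and so has to be assumed there.

The first two cannot simply be dropped.

*Example 1.* Let $K=I=N=1$, $f=0$, $r(a)=a$, $G=0$ and $\beta_A=\beta_P=1/2$. Let $S_0$ equal $0$ on $[0,2]$ and $-\infty$ elsewhere. Either take the action set $[0,1)$ and admit all plans, or take the action set $[0,1]$ and admit only plans that are eventually zero. In both cases the printed hypotheses of MPS's Theorem 9 hold, and $S$ equals $0$ on $[0,2)$ and $-\infty$ elsewhere. Then $S_n(2-1/n)=0$ for all $n\geq1$, while $S(2)=-\infty$. So $-S_n$ does not epiconverge to $-S$. □

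**Coercivity.** Remark 4 of MPS suggests that $-S_0$ is coercive in expectation whenever it is proper, lower semicontinuous, convex and level bounded. These properties do not suffice, either for coercivity or for convergence to $S$.

*Example 2.* In Example 1, take instead the action set $\{0\}$ and $S_0(w)=-|w|$. Promise-keeping forces $w'=2w$, so $TS_0=S_0$. Assumptions 1 and 2 hold, but $S$ is finite only at $0$, and the iterates do not converge to it. □
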